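\documentclass[oneside,11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[round]{natbib}
\usepackage[margin=1.2in]{geometry}
\usepackage{sectsty}
\sectionfont{\normalfont\scshape\centering}
\subsectionfont{\centering}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\X}{\mathscr{X}}
\newcommand{\es}{\varnothing}
\newcommand{\tp}{\operatorname{top}}
\newcommand{\pf}[1]{\medskip\noindent\underline{\it #1.}\ }

\title{The limits of identifying small consideration sets from choice data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study a decision maker with limited attention who considers at most $k$ items in
each menu. Her behavior is characterized by finitely many axioms that quantify over
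items and menus if and only if $k=1$. For $k\geq2$, no formula of this kind recovers
her consideration sets, even when complete data determine the minimal ones uniquely.
Her revealed preference is given by such a formula if and only if $k\leq2$. For each
$k\geq2$, the minimal explanations of a choice can encode any nonempty set of binary
vectors of a given length, and testing the model on the menus with at most $3k$ items
is NP-complete. Under the Exponential Time Hypothesis, no test on complete data runs in
time polynomial in the number of observations.
\end{abstract}

\section*{Introduction}

Consumers compare few of the products on offer \citep{HW}, and an experimenter who
records only their choices does not see which ones. In the limited attention model of
\citet{MNO}, a decision maker (DM) maximizes a preference over a consideration set,
which does not change when an overlooked item is withdrawn. A choice usually has many
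explanations of this form. \citet{CP} propose to remove the ambiguity by taking
consideration sets as small as possible. They axiomatize the case in which it is enough
to consider the chosen item and the items whose removal changes the choice. Outside this
case the question behind their proposal remains. Which choices come from a DM who never
considers more than $k$ items, and what do they reveal about her?

The customary answer would have three parts: axioms that characterize the model, a
formula for the consideration sets, and a formula for the revealed preference. We
determine for which $k$ each part exists. Axioms and formulas may quantify over items
and menus in any way, and so may use the acyclicity and the transitive closure of
revealed relations between items.

Axioms exist only for $k=1$ (Theorem~\ref{T:axiom}). Already for a DM who compares two
items, no formula recovers the consideration sets, even on the choices whose minimal
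explanation has a unique filter (Theorem~\ref{T:formula}). For welfare the threshold is
different. A bound $k\leq2$ adds nothing to the revealed preference of the unrestricted
model, whereas a bound $k\geq3$ adds information that no formula describes
(Theorem~\ref{T:pref}). The difficulty is not confined to one language. For $k\geq2$
the set of minimal filters can have any shape (Theorem~\ref{T:universal}), and testing
the model is computationally hard even when no menu is missing (Theorem~\ref{T:test}).
Finally, no fixed number of observations suffices to tell a DM who considers two items
from one who must consider arbitrarily many (Theorem~\ref{T:sample}).

All the negative results come from one construction. We build choices in which an item
$x$ is selected only if it is compared with a suitable inferior item. The data show that
some comparison takes place, but only partly reveal which item serves when several are
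available. The attention filter must fill in these priorities consistently. This amounts
to completing the orientation of a graph without creating a directed triangle.

\textit{Related literature.--} Least consideration sets exist when the admissible
filters are closed under intersection. This underlies the general characterization of
\citet{Tyson}, and the treatment of rationalization theory in \citet{CFS} and
\citet{CP}. Attention filters lack this closure. Upper bounds on the size of
consideration sets are studied by \citet{GO} and \citet{Geng}. \citet{FN} impose a lower
bound on attention filters and characterize the resulting model by two axioms, which
belong to our language. Thus floors and ceilings on attention behave very differently.
\citet{AG} enumerate the explanations of small datasets by constraint programming and
select those with the largest consideration sets.

The logical form of revealed preference axioms is studied by \citet{CES}, and its link
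with computational complexity by \citet{Galambos}. Hardness results for bounded
rationality include those of \citet{Demuynck} and \citet{dCR}. The latter show that
limited attention is hard to test on incomplete data. There the difficulty comes from the
missing menus, since on complete data it is enough to check that one relation is
acyclic. In learning theory, \citet{KSZ} prove NP-hardness for non-clashing teaching
maps, which resemble filters on an explicit list of sets.

We borrow three tools. The graph problem mentioned above is known to be NP-complete
\citep{BG}; we prove the version that we need, which preserves the set of solutions.
Proving undefinability by translation into finite automata is a standard method
\citep{CE}. Theorem~\ref{T:sample} uses the digraphs of \citet{Anb}.

Section~\ref{S:prel} recalls the model. Section~\ref{S:small} introduces capacity and
settles its axiomatization. Section~\ref{S:ident} concerns identification, and
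Section~\ref{S:test} concerns testing. Proofs are collected in the Appendix.

\section{Preliminaries}\label{S:prel}

Let $X$ be a finite nonempty set of \textsl{items}, and $\X$ the family of its nonempty
subsets, called \textsl{menus}. A \textsl{choice} is a map $c\colon\X\to X$ with
$c(A)\in A$. We write $A\cup v$ and $A\setminus v$ without braces. An \textsl{attention
filter} is a map $\Gamma\colon\X\to\X$ such that $\Gamma(A)\subseteq A$, and
$\Gamma(A\setminus v)=\Gamma(A)$ for all $v\in A\setminus\Gamma(A)$. The second
condition is equivalent to
\begin{equation}\label{E:filter}
\Gamma(A)\subseteq B\subseteq A\quad\Longrightarrow\quad\Gamma(B)=\Gamma(A).
\end{equation}

\begin{definition}[\citealp{MNO}]
An \textsl{explanation} of $c$ is a pair $(\Gamma,\rhd)$, made of an attention filter
and a strict linear order on $X$, such that $c(A)=\max(\Gamma(A),\rhd)$ for all
$A\in\X$. If one exists, $c$ is a \textsl{choice with limited attention}.
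\end{definition}

Put $S_A=\{v\in A\setminus c(A): c(A\setminus v)\neq c(A)\}$, and write $uPv$ if
$u=c(A)$ and $v\in S_A$ for some menu $A$. Removing an overlooked item cannot change the
choice, so every explanation satisfies
\begin{equation}\label{E:switch}
S_A\cup c(A)\subseteq\Gamma(A)\ \text{ for all }A\in\X,
\qquad\text{and}\qquad P\subseteq{\rhd}.
\end{equation}
\citet{MNO} show that $c$ is a choice with limited attention exactly when $P$ has no
cycle, and that every linear extension of $P$ then occurs in an explanation. The
\textsl{minimal limited attention} of \citet{CP} is the case in which the first
inclusion in \eqref{E:switch} can be an equality at every menu.

\section{Small consideration sets}\label{S:small}

\begin{definition}
An explanation $(\Gamma,\rhd)$ of $c$ is a \textsl{$k$-explanation} if
$|\Gamma(A)|\leq k$ for all $A\in\X$. In this case $\Gamma$ is a \textsl{$k$-filter} for
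$c$. The \textsl{capacity} $\kappa(c)$ is the least $k$ for which a $k$-explanation
exists, and is infinite if there is none. A $k$-filter for $c$ is \textsl{minimal} if no
other $k$-filter for $c$ is contained in it at every menu. The choice is
\textsl{$k$-identified} if it has exactly one minimal $k$-filter.
\end{definition}

A bound on capacity can identify consideration sets where minimal limited attention
fails.

\begin{example}
The following choice appears in \citet{CP}:
\[
c(xyz)=x,\qquad c(xy)=y,\qquad c(xz)=x,\qquad c(yz)=y.
\]
Here $S_{xyz}=\{z\}$. Every $2$-filter therefore has $\Gamma(xyz)=xz$, and hence
$\Gamma(xz)=xz$, although $S_{xz}=\es$. Singletons suffice at the other menus, so $c$ is
$2$-identified. It is not $3$-identified: taking $\Gamma(xyz)=xyz$ and singletons
elsewhere gives a second minimal $3$-filter.
\end{example}

To ask whether capacity can be axiomatized we must say what an axiom is. Otherwise the
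sentence ``there is a $k$-explanation'' would count as one.

\begin{definition}\label{D:axiom}
A \textsl{formula} is a finite expression built from the statements $u=v$, $v\in A$ and
$c(A)=v$ by logical connectives, quantifiers over items, and quantifiers over sets of
items. (The statement $c(\es)=v$ is false.) An \textsl{axiom} is a formula without free
variables. It \textsl{characterizes} a class of choices if, on every finite ground set,
it holds exactly for the members of the class.
\end{definition}

This is monadic second-order logic. A finite list of axioms is again an axiom. Formulas
express inclusions, unions, differences, and the bound $|A|\leq k$ for fixed $k$. If a
relation $R$ between items is given by a formula, then so is its transitive closure, by
quantifying over the sets closed under $R$. Acyclicity of $R$ is also an axiom: every
menu contains an item with no $R$-predecessor in that menu. Thus WARP, Weak WARP, the
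acyclicity of $P$, and the conditions that characterize minimal limited attention are
all axioms. What Definition~\ref{D:axiom} excludes is quantification over relations,
filters, or arbitrary families of menus.

\begin{theorem}\label{T:axiom}
The choices with $\kappa(c)\leq k$ are characterized by an axiom if and only if $k=1$.
Moreover, for $k\geq2$, every axiom satisfied by all $k$-identified choices is satisfied
by some choice with limited attention whose capacity exceeds $k$.
\end{theorem}

The axiom may depend on $k$. The proof exhibits two choices that it cannot tell apart,
and it still cannot do so if it may refer to the preferences that explain them. The
obstacle therefore lies in the consideration sets themselves.

One may also require that menus with at most $k$ items be considered in full, as in
\citet{GO}. By \eqref{E:filter}, for a $k$-filter this means that the DM always uses her
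whole capacity. The conclusion is the same.

\begin{proposition}\label{P:exact}
For $k\geq2$, no axiom characterizes the choices that have an explanation with
$|\Gamma(A)|=\min\{k,|A|\}$ for all $A\in\X$.
\end{proposition}

\section{Identification of small consideration sets}\label{S:ident}

\subsection{Revealed attention}

Given a choice, a formula $\psi(v,A)$ defines the sets
$\Gamma_\psi(A)=\{v\in A:\psi(v,A)\}$. The rule $S_A\cup c(A)$ has this form. One might
hope that a more elaborate rule recovers the minimal filter, at least when there is only
one.

\begin{theorem}\label{T:formula}
For $k\geq2$, there is no formula $\psi$ such that $\Gamma_\psi$ is a $k$-filter for
every $k$-identified choice.
\end{theorem}

So the data can determine the minimal consideration sets although no general rule of the
usual kind extracts them.

\subsection{Revealed preference}

For a choice with $\kappa(c)\leq k$, write $uR_kv$ if $u$ is preferred to $v$ in every
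$k$-explanation. By \eqref{E:switch}, $R_k$ contains the transitive closure of $P$.

\begin{theorem}\label{T:pref}
\leavevmode
\begin{enumerate}[\rm(i)]
\item If $\kappa(c)\leq k\leq2$, then every linear extension of $P$ occurs in a
$k$-explanation of $c$. Hence $R_k$ is the transitive closure of $P$.
\item If $k\geq3$, then no formula defines $R_k$ on all choices with $\kappa(c)\leq k$.
\end{enumerate}
\end{theorem}

In particular, for $k\geq3$ the relation $R_k$ is sometimes strictly larger than the
transitive closure of $P$. To stay within her capacity, the DM may have to consider an
item whose removal does not affect her choice. That item is then revealed to be worse
than the chosen one.

\subsection{The set of minimal filters}

When several minimal filters exist, what the DM considers in one menu constrains what she
considers in others. These constraints can be arbitrary.

\begin{theorem}\label{T:universal}
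Let $k\geq2$, $m\geq1$, and $\es\neq\mathscr S\subseteq\{0,1\}^m$. There are a choice
$c$, menus $A_1,\dots,A_m$ and items $y_i\in A_i$ such that
\[
\Gamma\longmapsto\big(\mathbf 1[y_1\in\Gamma(A_1)],\dots,\mathbf 1[y_m\in\Gamma(A_m)]\big)
\]
is a bijection from the minimal $k$-filters for $c$ onto $\mathscr S$. If $\mathscr S$
is the set accepted by a circuit with $s$ binary NAND gates, then $O(m+s+k)$ items
suffice.
\end{theorem}

For instance, the data may reveal that an even number of the events $y_i\in\Gamma(A_i)$
occur, and nothing else about them.

\section{Testing small consideration sets}\label{S:test}

A bound on capacity has one advantage for the experimenter: the model is determined by
small menus.

\begin{lemma}\label{L:extend}
Let $k\geq1$. Suppose that $\Gamma$ is defined on the menus with at most $3k$ items,
satisfies there the conditions of an attention filter, and has values of size at most
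$k$. Then $\Gamma$ extends to a unique attention filter on $\X$ with values of size at
most $k$.
\end{lemma}

Yet the test is hard, whether the data consist of these menus or of all menus. Recall
that the Exponential Time Hypothesis implies that satisfiability of 3-CNF formulas with
$s$ clauses cannot be decided in time $2^{o(s)}$ \citep{IPZ}.

\begin{theorem}\label{T:test}
Fix $k\geq2$.
\begin{enumerate}[\rm(i)]
\item Given the items chosen from all menus of size at most $3k$, it is NP-complete to
decide whether they agree with a choice of capacity at most $k$.
\item Given the items chosen from all $N=2^{|X|}-1$ menus, one can decide whether
$\kappa(c)\leq k$ in time $2^{O((\log N)^{3k})}$. Under the Exponential Time Hypothesis,
this cannot be done in time polynomial in $N$, even for choices with limited attention.
\end{enumerate}
\end{theorem}

Under its hypothesis, part (ii) also rules out characterizations that go beyond
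Definition~\ref{D:axiom}. Examples are the acyclicity of an easily computed relation
between menus, and the feasibility of a linear system constructed in time polynomial in
$N$.

One could settle for an approximate test, passed by all choices of capacity two and only
by choices of moderate capacity. We do not know whether some axiom provides one. A test
that, like WARP, rejects on the evidence of a bounded number of menus cannot.

\begin{theorem}\label{T:sample}
For all positive integers $r$ and $K$ there is a choice with limited attention $c$ such
that $\kappa(c)>K$ and, on any $r$ menus, $c$ agrees with some choice of capacity at most
two.
\end{theorem}

Table~\ref{Tab} collects the thresholds.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
 & $k=1$ & $k=2$ & $k\geq3$\\ \hline
Axiom for $\kappa(c)\leq k$ & WARP & none & none\\ \hline
Formula for the minimal filter & $\{c(A)\}$ & none & none\\ \hline
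Formula for $R_k$ & empty relation & closure of $P$ & none\\ \hline
Test on menus of size $\leq3k$ & polynomial & NP-complete & NP-complete\\ \hline
\end{tabular}
\caption{Limited attention with at most $k$ considered items. Axioms and formulas are
those of Definition~\ref{D:axiom}.}
\label{Tab}
\end{table}

\section*{Appendix: proofs}

\pf{The basic construction}
Let $M$ be a \textsl{partially oriented graph} on a finite nonempty vertex set $Y$, that
is, a simple graph in which some edges are oriented. These edges are called
\textsl{arcs}. A \textsl{completion} of $M$ is an orientation $T$ of all edges that keeps
the arcs and has no directed triangle. On a nonempty clique $Q$ a completion is
transitive, so $Q$ has a unique source $\tp_T(Q)$.

Add a \textsl{tag} $y^*$ for each $y\in Y$. Its edges are the arc $y\to y^*$, and an arc
$y^*\to z$ for each arc $y\to z$ of $M$. This gives a graph $M^+$ on $V=Y\cup Y^*$. A
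clique of $M^+$ contains at most one tag. If it contains $y^*$, then its source is $y$
when $y$ is present, and $y^*$ otherwise, however the remaining edges are oriented. So
each completion of $M$ extends uniquely to $M^+$.

Fix $k\geq2$. The ground set $X$ consists of $V$, a set $V^\circ=\{v^\circ:v\in V\}$ of
\textsl{probes}, an item $x$, a set $H$ of $k-2$ items, and a set $O$ of $k$ items. Put
$Z=H\cup x$, so that $|Z|=k-1$. Fix a linear order that ranks these blocks as
\[
Y^*\ \rhd\ x\ \rhd\ Y\ \rhd\ H\ \rhd\ V^\circ\ \rhd\ O.
\]
Form a list of sets by going through $v\in V$ from worst to best. For each $v$, first
list the sets $H\cup\{u,v\}$, where $u\in V$ is better than $v$ and not adjacent to it,
from the worst $u$ to the best. Then list $\{v^\circ\}$.

We divide the menus into three types, and define $\Gamma_T$ for each completion $T$.
\begin{enumerate}[(I)]
\item $A$ contains a listed set. Then $\Gamma_T(A)$ is the first listed set contained in
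$A$.
\item $A$ contains no listed set, $Z\subseteq A$, and $A\cap V\neq\es$. Then $A$ contains
no probe and $A\cap V$ is a clique. Put $\Gamma_T(A)=Z\cup\tp_T(A\cap V)$.
\item $A$ is any other menu. Put $\Gamma_T(A)=\{x\}$ if $x\in A$ and $A\cap O=\es$, and
$\Gamma_T(A)=\{\min(A,\rhd)\}$ otherwise.
\end{enumerate}
The map $\Gamma_T$ is an attention filter. Indeed, let
$\Gamma_T(A)\subseteq B\subseteq A$. In case (I), $B$ has the same first listed set. In
case (II), $B$ has type (II) and its clique has the same source. In case (III), $B$ has
type (III), and the rule picks the first available item of a fixed order.

The rules for types (I) and (III) do not involve $T$. On these menus let $c_M(A)$ be the
best item of the prescribed set. On menus of type (II) put
\[
c_M(A)=\begin{cases}
y^* & \text{if $A$ contains a tag $y^*$ and $y\notin A$},\\
x & \text{otherwise.}
\end{cases}
\]
For every completion $T$, the pair $(\Gamma_T,\rhd)$ is a $k$-explanation of $c_M$.

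The choice $c_M$ is defined even if $M$ has no completion, and it is always a choice with
limited attention. To see this, keep the rules for types (I) and (III). On a menu of type
(II), use $Z\cup y^*$ when $y^*$ is chosen, and $Z\cup(A\cap Y)$ when $x$ is chosen. In
the latter case $A\cap Y\neq\es$. In both cases, removing an overlooked item preserves the
type, the choice and the prescribed set.

\begin{lemma}\label{L:realize}
Every $k$-filter for $c_M$ contains $\Gamma_T$ for some completion $T$ of $M$. The map
$T\mapsto\Gamma_T$ is a bijection from the completions of $M$ onto the minimal
$k$-filters for $c_M$.
\end{lemma}

\begin{proof}
Let $\Gamma$ be a $k$-filter for $c_M$. For a nonempty clique $Q$ of $M^+$, let
$A_Q=Z\cup Q\cup O$, which has type (II).

\textit{Step 1: $\Gamma(A_Q)=Z\cup t(Q)$ for some $t(Q)\in Q$.}
The item chosen from $A_Q$ is not in $O$. Removing an item of $Z$ leaves a menu of type
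(III), from which an item of $O$ is chosen. So $Z\subseteq\Gamma(A_Q)$ by
\eqref{E:switch}, and there is room for at most one more item.

Suppose that $Q$ contains a tag $y^*$. If $y\notin Q$, then $y^*$ is chosen, and
$t(Q)=y^*$. If $y\in Q$, then removing $y$ changes the choice from $x$ to $y^*$, and
$t(Q)=y$. Taking $Q=\{y,y^*\}$ and using \eqref{E:filter}, we obtain
$\Gamma(A_{\{y\}})=Z\cup y$ for every $y\in Y$.

Now suppose that $Q\subseteq Y$, and pick $y\in Q$. If $\Gamma(A_Q)$ missed $Q$, then
\eqref{E:filter} would give $\Gamma(A_{\{y\}})=\Gamma(A_Q)$, which does not contain $y$.
This is a contradiction.

\textit{Step 2: $t$ comes from a completion.}
By \eqref{E:filter}, $t(Q)\in Q'\subseteq Q$ implies $t(Q')=t(Q)$. Orient each edge
$\{u,v\}$ away from $t(\{u,v\})$. Then $t(Q)$ is the source of $Q$, so no triangle is
directed. If $y\to z$ is an arc of $M$, then $t(\{y,y^*,z\})=y$, and so $t(\{y,z\})=y$.
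The arcs at the tags are kept by Step~1. We have obtained a completion $T$ with
$t=\tp_T$. Every menu of type (II) lies between $Z\cup Q$ and $A_Q$ for some $Q$. By
\eqref{E:filter}, $\Gamma=\Gamma_T$ on these menus.

\textit{Step 3: the remaining menus.}
Suppose that the first listed set in $A$ is $G=H\cup\{u,v\}$, with $u\rhd v$. It is also
the first listed set in $A'=A\cup v^\circ$, so $c_M(A')=u$. Removing an item of $H\cup v$
from $A'$ destroys all the listed sets $H\cup\{u',v\}$. The first listed set becomes
$\{v^\circ\}$, and the choice changes. Hence $G\subseteq\Gamma(A')$ by \eqref{E:switch}.
Since $|G|=k$ we have $\Gamma(A')=G$, and \eqref{E:filter} gives $\Gamma(A)=G$. At all
other menus of types (I) and (III), $\Gamma_T(A)=\{c_M(A)\}\subseteq\Gamma(A)$.

This proves the first claim. If two completions differ on an edge $\{y,z\}$, their
filters assign different $k$-element sets to $Z\cup\{y,z\}$. So neither filter contains
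the other, and the second claim follows.
\end{proof}

\pf{Proof of Theorem~\ref{T:axiom}}
The only candidate $1$-filter is $A\mapsto\{c(A)\}$. It satisfies \eqref{E:filter}
exactly when $c(A)\in B\subseteq A$ implies $c(B)=c(A)$. This is an axiom, equivalent to
WARP.

Let $k\geq2$. For positive multiples $a,b$ of $3$, take vertices $y_0,\dots,y_a$ and
$z_0,\dots,z_b$, with arcs $y_{i+1}\to y_i$ and $z_j\to z_{j+1}$. Join $y_i$ and $z_j$ by
a \textsl{cross edge} $(i,j)$ whenever $i-j\equiv0$ or $1\pmod3$. A cross edge is
\textsl{positive} if it is oriented $y_i\to z_j$, and \textsl{negative} if it is oriented
the other way. Its \textsl{successor} is $(i+1,j)$ if $i-j\equiv0$, and $(i,j+1)$ if
$i-j\equiv1$, provided that the indices are in range. We obtain $M(a,b)$ by making
$(0,0)$ positive, and making negative every cross edge without a successor, except
$(a,b)$.

\begin{lemma}\label{L:stairs}
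The graph $M(a,b)$ has exactly one completion if $a=b$, and none otherwise.
\end{lemma}

\begin{proof}
The triangles are $y_iy_{i+1}z_j$ with $i-j\equiv0$, and $y_iz_jz_{j+1}$ with
$i-j\equiv1$. Each consists of an arc of one of the two paths, a cross edge, and its
successor. It is directed exactly when the cross edge is positive and its successor is
negative. So in a completion the whole chain $(0,0),(1,0),(1,1),(2,1),\dots$ is positive.

This chain ends at $(a,a)$ if $a\leq b$, and at $(b+1,b)$ if $a>b$. If $a\neq b$, its last
edge differs from $(a,b)$ and is negative, so there is no completion.

Let $a=b$. Passing to the successor preserves $\lfloor(i-j)/3\rfloor$, and the chain
consists of the cross edges for which this number is zero. Every other cross edge
therefore leads to a last edge different from $(a,a)$, and must be negative. The resulting
orientation is a completion.
\end{proof}

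\begin{lemma}\label{L:automaton}
For every axiom $\varphi$ there are distinct positive multiples $a,b$ of $3$ such that
$\varphi$ has the same truth value for $c_{M(a,b)}$ and $c_{M(b,b)}$.
\end{lemma}

\begin{proof}
We use the theorem of B\"uchi, Elgot and Trakhtenbrot \citep{Buchi,CE}. It concerns
sentences about a finite word that refer to its letters and to the order of its positions,
and quantify over positions and sets of positions. It states that the words satisfying
such a sentence are those accepted by some finite automaton.

Identify $y_0,\dots,y_a,z_0,\dots,z_b$ with the positions of the word
$w_{a,b}=\mathtt y^{a+1}\mathtt z^{b+1}$. In defining $c_{M(a,b)}$, we let $\rhd$ order
$Y$ and $Y^*$ by position, $V^\circ$ as it orders $V$, and $H$ and $O$ in a fixed way. The
ground set consists of four copies of the positions, together with the $2k-1$ items of
$Z\cup O$. A set of items is thus coded by four sets of positions and $2k-1$ bits. A
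quantifier over items or sets of items becomes a finite combination of quantifiers over
positions or sets of positions.

The residue modulo $3$ of the index of a vertex is definable in the word, by quantifying
over three sets that alternate along its block. The edges and arcs of $M(a,b)^+$ depend
only on letters, residues, consecutive positions, and the ends of the two blocks. So they
are definable, and so is $\rhd$. The first listed set in $A$ is located by taking the
worst $v\in V$ such that either $v^\circ\in A$, or $H\cup v\subseteq A$ and $A\cap V$
contains a better vertex not adjacent to $v$. It follows that the type of $A$, and the
statement that a given item is chosen from $A$, are definable by expressions independent
of $a$ and $b$.

Substituting these expressions into $\varphi$ gives a sentence that holds in $w_{a,b}$
exactly when $\varphi$ holds for $c_{M(a,b)}$. Take a deterministic finite automaton for
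this sentence. It reaches the same state after $\mathtt y^{a+1}$ and $\mathtt y^{b+1}$ for
some distinct positive multiples $a,b$ of $3$. It then treats $w_{a,b}$ and $w_{b,b}$
alike.
\end{proof}

By Lemmas~\ref{L:realize} and~\ref{L:stairs}, $c_{M(b,b)}$ is $k$-identified. For
$a\neq b$, $c_{M(a,b)}$ is a choice with limited attention whose capacity exceeds $k$.
Lemma~\ref{L:automaton} now gives both claims of the theorem. Since $\rhd$ is definable in
the word, the argument also applies to axioms that mention it.\qed

\pf{Proof of Proposition~\ref{P:exact}}
In the basic construction, enlarge each prescribed singleton to size $\min\{k,|A|\}$ by
adding the worst remaining items of $A$. This preserves the filter property, because
removing an overlooked item changes neither the singleton nor the added items. It affects
no menu of type (II). So the resulting choice $c^+_M$ is defined independently of any
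completion, and it has an explanation of the required kind whenever $M$ has a completion.

Steps 1 and 2 of Lemma~\ref{L:realize} use only two facts about the choice: its values on
menus of type (II), and that it selects an item of $O$ from $A_Q\setminus v$ for $v\in Z$.
Both hold for $c^+_M$. So $c^+_{M(a,b)}$ has an explanation of the required kind exactly
when $a=b$. The enlargement is definable from $\rhd$, since $k$ is fixed. Hence the proof
of Lemma~\ref{L:automaton} applies to $c^+_{M(a,b)}$.\qed

\pf{Proof of Theorem~\ref{T:formula}}
Given $\psi$, let $\theta$ state the following:
\begin{enumerate}[(a)]
\item $c(A)\in\Gamma_\psi(A)$ and $|\Gamma_\psi(A)|\leq k$ for every menu $A$;
\item $\Gamma_\psi$ satisfies \eqref{E:filter};
\item the relation $\{(c(A),v):A\in\X,\ v\in\Gamma_\psi(A)\setminus c(A)\}$ has no cycle.
\end{enumerate}
Then $\theta$ is an axiom. A relation without cycles extends to a linear order, so $\theta$
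holds exactly when $\Gamma_\psi$ is a $k$-filter for $c$. In particular $\theta$ fails
whenever $\kappa(c)>k$. By Theorem~\ref{T:axiom}, it fails for some $k$-identified
choice.\qed

\pf{Proof of Theorem~\ref{T:pref}}
(i) Let $\Gamma$ be a $k$-filter for $c$, and $\rhd$ any linear extension of $P$. Let
$L(A)$ consist of $c(A)$ and the items of $A$ that are worse than $c(A)$. Put
$\Gamma'(A)=\Gamma(L(A))$.

Since $P\subseteq{\rhd}$, removing an item better than the chosen one never changes the
choice. So $c(L(A))=c(A)$, and therefore $c(A)=\max(\Gamma'(A),\rhd)$.

We claim that $S_A\subseteq\Gamma'(A)$. If $v\in S_A$, then $\Gamma(A)=\{c(A),v\}$, because
$k\leq2$. Also $c(A)\rhd v$. Thus $\Gamma(A)\subseteq L(A)\subseteq A$, and
\eqref{E:filter} gives $\Gamma'(A)=\Gamma(A)\ni v$.

Now let $v\in A\setminus\Gamma'(A)$. By the claim, $c(A\setminus v)=c(A)$, so
$L(A\setminus v)=L(A)\setminus v$. Since $v\notin\Gamma(L(A))$, we get
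$\Gamma'(A\setminus v)=\Gamma'(A)$. Thus $(\Gamma',\rhd)$ is a $k$-explanation. Finally, the
linear extensions of $P$ intersect in its transitive closure.

\smallskip
(ii) Let $M$ be $M(a,b)$ with the edge between $y=y_0$ and $z=z_0$ left unoriented. It
always has a completion, in which all cross edges are negative. By Lemma~\ref{L:stairs}, it
has one with $y\to z$ exactly when $a=b$.

Put $B=Z\cup\{y,z\}$, and add a new item $e$. Let $\rhd_+$ and $\rhd_-$ extend $\rhd$ by
placing $e$ immediately above and immediately below $x$, respectively. Extend $c_M$ to a
choice $c'$ by treating the menus $A\ni e$ as follows.
\begin{enumerate}[(a)]
\item If $A\not\subseteq B\cup e$, let $G(A)=\{e,v\}$, where $v$ is the worst item of
$A\setminus(B\cup e)$. The choice is the better item of $G(A)$, which is the same under
$\rhd_+$ and $\rhd_-$.
\item If $A\subseteq B\cup e$ and $\{x,y\}\not\subseteq A$, let $G(A)=\{e\}$ and $c'(A)=e$.
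\item If $\{x,y\}\subseteq A\subseteq B\cup e$, let $G(A)=\{x,y,e\}$ and $c'(A)=x$.
\end{enumerate}
A menu between $G(A)$ and $A$ falls under the same case and has the same value of $G$. Take
any completion $T$, and use $\Gamma_T$ on menus without $e$ and $G$ on menus with $e$.
Together with $\rhd_-$, this is a $k$-explanation of $c'$, because $k\geq3$. We show that
$xR_ke$ holds exactly when $a\neq b$.

Suppose that a $k$-explanation of $c'$, with filter $\Gamma$, ranks $e$ above $x$. Since $x$
is chosen from $B\cup e$, the item $e$ is overlooked there. Removing $y$ from $B\cup e$
changes the choice, so $y\in\Gamma(B\cup e)=\Gamma(B)$. On menus without $e$, $\Gamma$ is a
$k$-filter for $c_M$. By Lemma~\ref{L:realize}, $\Gamma(B)=Z\cup\tp_T(\{y,z\})$ for some
completion $T$. So $T$ orients $y\to z$, and $a=b$.

Conversely, let $a=b$, and let $T$ orient $y\to z$. Change $\Gamma_T$ on the menus $A$ of
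type (III) from which $x$ is chosen, replacing $\{x\}$ by $A\cap\{x,y\}$. A menu between
$A\cap\{x,y\}$ and such an $A$ is of the same kind and receives the same set. So we obtain
another $k$-explanation $(\Gamma',\rhd)$ of $c_M$. Moreover, $\{x,y\}\subseteq\Gamma'(C)$
and $c_M(C)=x$ whenever $\{x,y\}\subseteq C\subseteq B$, whether $C$ has type (II) or (III).

Extend $\Gamma'$ by $G$ in cases (a) and (b), and by $\Gamma'(A)=\Gamma'(A\setminus e)$ in
case (c). In case (c), removing $e$ does not change the value. Removing any other overlooked
item leaves a menu in case (c) with the same value. Together with $\rhd_+$, this is a
$k$-explanation of $c'$ that ranks $e$ above $x$.

The choice $c'$ is definable in $w_{a,b}$ as in Lemma~\ref{L:automaton}, with one more fixed
item. A formula defining $R_k$, evaluated at the fixed items $x$ and $e$, would give a finite
automaton that accepts $w_{a,b}$ exactly when $a\neq b$. The end of that proof shows that
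there is none.\qed

\pf{Proof of Theorem~\ref{T:universal}}
We first represent circuits by graphs. A \textsl{bit} is an edge with ordered endpoints
$(p,q)$. Its value in a completion is $1$ if $p\to q$, and $0$ otherwise.

\begin{lemma}\label{L:circuit}
From a circuit with $m$ inputs and $s$ binary NAND gates one can construct, in polynomial
time, a partially oriented graph with $O(m+s)$ vertices and $m$ designated bits, such that
reading these bits is a bijection from the completions onto the accepted inputs. If the
circuit has bounded fan-out, then the graph has bounded degree.
\end{lemma}

\begin{proof}
A \textsl{wheel} is a directed $4$-cycle together with a hub $h$, joined to its four vertices
by unoriented spokes. For an arc $p\to q$ of the cycle, the triangle $hpq$ is not directed
exactly when $h\to p$ implies $h\to q$. So a wheel has two completions: all spokes leave the
hub, or all enter it.

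A \textsl{wire} from $(p_0,q_0)$ to $(p_2,q_2)$ consists of the five bits
\[
(p_0,q_0),\quad(p_1,q_0),\quad(p_1,q_1),\quad(p_2,q_1),\quad(p_2,q_2),
\]
where each two consecutive bits are made opposite spokes of a wheel, using two new vertices.
Each wheel meets the preceding ones in a single edge, so every triangle of the wire lies in
one wheel. A wire therefore has exactly two completions. Its two end bits are both $0$ in one
and both $1$ in the other. No edge of the wire joins $\{p_0,q_0\}$ to $\{p_2,q_2\}$.

Take disjoint bits for the inputs and the gates, and orient the output bit to have value $1$.
Write $\mathrm{NAE}$ for ``not all equal''. The equation $d=\neg(f\wedge g)$ is equivalent to
the three constraints
\[
\mathrm{NAE}(f,g,d),\qquad\mathrm{NAE}(f,d,0),\qquad\mathrm{NAE}(g,d,0).
\]
For each such constraint take a new triangle with bits $(u,v),(v,w),(w,u)$. It is directed
exactly when their values are all equal. Orient a side that stands for the constant $0$
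accordingly. Connect every other side to its input or gate by a wire with new interior
vertices.

There are no edges between different input bits, gate bits and constraint triangles. So every
triangle of the graph is a constraint triangle or lies in one wire. An accepted input thus
extends to exactly one completion, and no other input extends to any. The bounds on size and
degree are immediate.
\end{proof}

Take a NAND circuit that accepts $\mathscr S$. Let $M$ be the graph of Lemma~\ref{L:circuit},
with designated bits $(y_i,z_i)$. Put $c=c_M$ and $A_i=Z\cup\{y_i,z_i\}$. Then
$y_i\in\Gamma_T(A_i)$ exactly when the $i$th bit has value $1$ in $T$. The theorem follows
from Lemma~\ref{L:realize}, since $|X|=4|Y|+2k-1$.\qed

\pf{Proof of Lemma~\ref{L:extend}}
We extend $\Gamma$ by induction on the size of the menu. Let $|A|=m>3k$. Partition $A$ into
the nonempty classes $D_G=\{v\in A:\Gamma(A\setminus v)=G\}$. If $v\in D_G$ and
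$v'\in D_{G'}$ with $G\neq G'$, then
\begin{equation}\label{E:clash}
v'\in G\quad\text{or}\quad v\in G',
\end{equation}
since otherwise both $G$ and $G'$ would equal $\Gamma(A\setminus\{v,v'\})$.

There are at most $mk$ ordered pairs $(v,v')$ with $v'\in\Gamma(A\setminus v)$. If every class
had at most $k$ members, then at least $m(m-k)/2>mk$ unordered pairs would meet two classes.
This contradicts \eqref{E:clash}. So $|D_G|>k$ for some $G$.

Let $v'$ belong to another class $D_{G'}$. There is $v\in D_G\setminus G'$, and
\eqref{E:clash} gives $v'\in G$. Hence $\Gamma(A\setminus v)=G$ for every
$v\in A\setminus G$, and we may put $\Gamma(A)=G$. If $G''$ is any admissible value, then some
$v\in A$ lies outside $G\cup G''$, so $G''=\Gamma(A\setminus v)=G$.\qed

\pf{Proof of Theorem~\ref{T:test}}
Let $n=|X|$.

(i) By Lemma~\ref{L:extend}, a linear order and the values of $\Gamma$ on the menus of size at
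most $3k$ form a certificate. It can be checked in polynomial time, so the problem is in NP.

Given a NAND circuit, take the graph $M$ of Lemma~\ref{L:circuit}, and compute $c_M$ on the
menus of size at most $3k$. This takes polynomial time. If the circuit is satisfiable, then
$\kappa(c_M)\leq k$. Conversely, suppose that these data agree with a choice of capacity at
most $k$. Apply Steps 1 and 2 of Lemma~\ref{L:realize} to cliques with at most three vertices.
They involve only menus of size at most $2k+2\leq3k$, and they produce a completion of $M$. So
the circuit is satisfiable.

(ii) There are $2^{O(n^{3k})}$ certificates. Each can be checked, extended as in
Lemma~\ref{L:extend}, and compared with $c$ in time polynomial in $N$. This gives the upper
bound.

For the lower bound, take a 3-CNF formula with $s$ clauses. It is computed by a NAND circuit
of size $O(s)$ and bounded fan-out, since variables can be copied by double negation.
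Lemma~\ref{L:circuit} gives a graph with $\nu=O(s)$ vertices and degree at most a constant $d$.
We now reduce its number of vertices.

Identifying two vertices at distance at least $4$ in the underlying graph creates no loop, no
parallel edges and no new triangle. So it does not change the completions. Let the
\textsl{weight} of a vertex be the number of original vertices merged into it. Call a vertex
\textsl{light} if its weight is less than $\tau=\lceil\nu^{1/4}\rceil$. Identify pairs of light
vertices at distance at least $4$ in the current graph for as long as possible.

All weights stay below $2\tau$, so all degrees stay below $2d\tau$. At the end any two light
vertices are within distance $3$, so there are $O(\tau^3)$ of them. There are at most
$\nu/\tau$ other vertices. The final graph $M$ thus has $O(s^{3/4})$ vertices.

The complete table of $c_M$ can be written in time $2^{O(s^{3/4})}$. This is a choice with
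limited attention, and by Lemma~\ref{L:realize} its capacity is at most $k$ exactly when the
formula is satisfiable. A test polynomial in $N$ would decide satisfiability in time
$2^{O(s^{3/4})}$, contrary to the hypothesis.\qed

\pf{Proof of Theorem~\ref{T:sample}}
We may assume that $r\geq2$. By \citet[Theorem~4.4]{Anb}, there is a finite digraph with no
directed cycle of length at most $r$ in which, for every set of at most $K$ vertices, some vertex
has an arc to each of them. Let $Y$ be its vertex set. Obtain $M$ by joining all nonadjacent
pairs with unoriented edges. Let $c=c_M$, constructed with $k=2$, so that $Z=\{x\}$.

Suppose that $\Gamma$ is a $K$-filter for $c$. Put $G=\Gamma(Y\cup x)\cap Y$, and take $u\in Y$
with an arc to each member of $G$. Then $u\notin G$. For $A=G\cup\{x,u\}$, property
\eqref{E:filter} gives $\Gamma(A)=\Gamma(Y\cup x)$, so $u\notin\Gamma(A)$.

The tag $u^*$ is chosen from $O\cup\{x,u^*\}$ but not from $O\cup u^*$, so $u^*Px$. The menu
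$A\cup u^*$ has type (II), and $x$ is chosen from it. Hence $u^*$ is overlooked there. Removing
$u$ changes the choice to $u^*$. Thus $u\in\Gamma(A\cup u^*)=\Gamma(A)$, a contradiction. We
conclude that $\kappa(c)>K$.

Now fix $r$ menus. Let $W$ be the set of $y\in Y$ whose tag belongs to one of these menus that
has type (II). Then $|W|\leq r$, so the arcs of $M$ with tail in $W$ form no directed cycle.
Extend these arcs to a linear order $>$ on $Y$, with tails above heads. Place $y^*$ immediately
below $y$ for $y\in W$, and place all other tags at the top.

In the definition of $\Gamma_T$, replace $\tp_T(A\cap V)$ by $\max(A\cap V,>)$. The same
verification as before shows that the result is an attention filter, with values of size at most
two. In each of the given menus of type (II), $\max(A\cap V,>)$ is a tag $y^*$ exactly when
$y^*\in A$ and $y\notin A$. So maximizing $\rhd$ over this filter reproduces $c$ on all $r$
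menus.\qed

\end{document}
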